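# On the Speed of Selfish Routing with Arbitrary Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Vöcking showed that the replicator dynamics for singlecommodity selfish routing reaches an approximate equilibrium in time logarithmic in the ratio between maximal and optimal latency. Later bounds for general networks also involve the range or the steepness of the latency functions. We ask how long convergence can take if the latency functions are unrestricted.

We show that the time is bounded nevertheless, and we determine its order. Suppose that every used path has at most $L$ edges and initially carries at least a $1/N$ fraction of the agents. For every sufficiently small fixed accuracy, and $N$ at least a polynomial in $L$, the worst-case time of convergence is $\Theta(\ln N+\sqrt{L\ln N})$. Neither the latencies nor the size of the network enter the bound. For arbitrary initial populations, we prove that the total time spent outside approximate equilibria is at most linear in the number of edges.

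## 1 Introduction

Fischer and Vöcking [7] proposed the replicator dynamics as a model of agents who find their routes by imitating each other. They normalise the dynamics so that it does not depend on the unit in which latency is measured. For singlecommodity flow they prove that an $\epsilon$-approximate equilibrium is reached in time $\mathcal O(\epsilon^{-3}\ln r)$, where $r$ is the ratio between maximal and optimal latency. They also give a lower bound of $\Omega(\epsilon^{-1}\ln r)$.

This suggests that the latencies are what slows the agents down. However, the lower bound uses two further ingredients. The network grows with $r$, and its cheap links are initially used only by tiny "sleeping minorities". Suppose that there are no such minorities at the start, for instance because the agents are spread uniformly over the paths. Can latency functions alone delay convergence indefinitely? The question matters for links with an almost hard capacity, for which both $r$ and the slope of the latency function are enormous.

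Subsequent work does not answer it. The round-based protocols of Fischer, Räcke, and Vöcking [6], and the imitation protocol for finitely many agents of Ackermann et al. [1], have bounds that depend on the elasticity of the latency functions and on the logarithm of a ratio of potentials. The bound of Chien and Sinclair [4] for sequential dynamics requires bounded jumps. Bounds for no-regret learning [2] and for exponential weights [11] can be logarithmic in the number of paths, but involve the range or the Lipschitz constant of the latencies. Very fast protocols are known for parallel links with linear latencies [5].

In this paper we show that latency functions alone cannot delay convergence indefinitely. The worst case is governed by the smallest initial share $1/N$ and the path length $L$. To our knowledge, this is the first bound for the replicator dynamics that holds uniformly over all latency functions. The dependence on $L$ is a square root, and we show that this is optimal. The main tool is a new monotonicity property: the average latency cannot increase by a large factor unless the population passes through an approximate equilibrium.

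Section 2 recalls the model. Section 3 introduces excursions from equilibrium and states the monotonicity property. The bounds on the speed of convergence follow in Section 4, and the proofs are given in Section 5.

## 2 Known Models

### 2.1 Selfish Routing

We are given a network $G=(V,E)$ with $m$ edges, one source, one sink, and a flow demand of 1. Imitation never creates new paths. As in [7], we therefore restrict the strategy space to the set $P$ of source-sink paths that are used initially. A *population* is a probability vector $\boldsymbol x=(x_p)_{p\in P}$. The load of edge $e$ is $x_e=\sum_{p\ni e}x_p$.

Every edge has a non-negative, non-decreasing latency function $l_e$ on $[0,1]$, which we extend constantly beyond 1. We write $l_p=\sum_{e\in p}l_e(x_e)$ for the latency of a path and $\bar l=\sum_p x_pl_p$ for the average latency. To have a well-defined dynamics, we assume that the $l_e$ are Lipschitz continuous and that $\bar l>0$ for every population. None of our bounds depends on the Lipschitz constants. The upper bounds do not use the graph structure, so they hold for all symmetric congestion games with a continuum of agents.

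Given numbers $a_e$ on the edges, we put $a_p=\sum_{e\in p}a_e$ and regard $a$ as a random variable, with $p$ drawn from the current population. The symbols $\mathbb E$, $\operatorname{Var}$, and $\operatorname{Cov}$ refer to this distribution, and $\bar a=\mathbb E[a]=\sum_e x_ea_e$.

### 2.2 The Relative Replicator Dynamics

The *relative replicator dynamics* of [7] is

$$\dot x_p=x_p\,(1-l_p/\bar l). \tag{1}$$

Shares remain positive, and $\dot x_p\le x_p$. For any numbers $a_e$,

$$\sum_e\dot x_ea_e=\sum_p\dot x_pa_p=-\operatorname{Cov}(l,a)/\bar l. \tag{2}$$

Two Lyapunov functions are standard [7, 9, 12]. The first is the continuous version of Rosenthal's potential [10],
$$\Phi(\boldsymbol x)=\sum_e\int_0^{x_e}l_e(u)\,du .$$
It is convex, and we abbreviate $\Phi(\boldsymbol x(t))$ by $\Phi(t)$. By monotonicity of the $l_e$ and by (2),

$$0\le\Phi\le\bar l\qquad\text{and}\qquad\dot\Phi=-\operatorname{Var}(l)/\bar l. \tag{3}$$

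The second is the relative entropy $D(\boldsymbol y\|\boldsymbol x)=\sum_py_p\ln(y_p/x_p)\ge0$. For every fixed population $\boldsymbol y$,

$$-\frac{d}{dt}D(\boldsymbol y\|\boldsymbol x)=\frac1{\bar l}\sum_e(x_e-y_e)\,l_e(x_e). \tag{4}$$

## 3 Excursions from Equilibrium

Following [1, 6], we use separate parameters for the fraction of dissatisfied agents and for their excess latency. Throughout, $0<\delta,\epsilon\le1/3$ and
$$\kappa:=\delta\epsilon^2 .$$

**Definition 1 (approximate equilibrium).** *A population is at a $(\delta,\epsilon)$-approximate equilibrium if the paths with $l_p\ge(1+\epsilon)\bar l$ carry a total flow of at most $\delta$. Otherwise it is* unbalanced.

For $\delta=\epsilon$ this is the $\epsilon$-approximate equilibrium of [7]. The dynamics may leave an approximate equilibrium after reaching it, so we consider later periods of imbalance along with the first one.

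**Definition 2 (excursion).** *An* excursion *is a time interval $[t_0,t_1]$ throughout which the population is unbalanced.*

A bound on the length of all excursions is in particular a bound on the time of convergence. An unbalanced population has $\operatorname{Var}(l)\ge\kappa\bar l^2$. Hence (3) gives $\dot\Phi\le-\kappa\Phi$ during an excursion $[t_0,t_1]$, and so

$$\Phi(t_1)\le \exp(-\kappa(t_1-t))\,\Phi(t)\qquad\text{for } t\in[t_0,t_1]. \tag{5}$$

This is the estimate behind the upper bound in [7].

Unlike the potential, the average latency can increase by an arbitrary factor. Consider two parallel links with latencies $1$ and $\max\{\eta,\,1-(1-u)/\eta\}$, and start with a small share $\eta$ on the first link. Then $\bar l$ starts below $2\eta$ and tends to 1. During an excursion this cannot happen.

**Proposition 1.** *If $[t_0,t_1]$ is an excursion, then $\bar l(t_1)\le200\,\kappa^{-1}\,\bar l(t_0)$.*

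This holds for every network, all latency functions, and every initial population.

## 4 Speed of Convergence

Our main result is the following.

**Theorem 1.** *Let $N\ge1/(\delta\epsilon)$. Suppose that every $p\in P$ has at most $L$ edges and satisfies $x_p(0)\ge1/N$. Then, for all latency functions, every excursion has length*
$$\mathcal O\!\left(\frac{\ln N+\sqrt{L\ln N}}{\delta\epsilon^2}\right).$$

The shares are constrained only at time 0 and may become arbitrarily small later. The hypothesis on the shares holds, for example, if the initial population is the distribution of $N$ agents of equal weight.

If all source-sink paths have at most $L$ edges and the out-degrees are at most $\Delta$, where $\Delta\ge2$, then there are at most $\Delta^L$ paths. Taking $N=\Delta^L/(\delta\epsilon)$ gives the following.

**Corollary 1.** *For fixed $\delta$ and $\epsilon$, the uniform population reaches an approximate equilibrium in time $\mathcal O(L\ln\Delta)$, whatever the latency functions are. On $m$ parallel links the time is $\mathcal O(\ln m)$.*

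Both terms in Theorem 1 are necessary.

**Theorem 2.** *Let $\delta\le10^{-4}$, $L\ge7$, and $N\ge(L/(\delta\epsilon))^{40}$. There exist a network, latency functions, and an initial population satisfying the hypotheses of Theorem 1 for which reaching a $(\delta,\epsilon)$-approximate equilibrium takes time*
$$\Omega\!\left(\frac{\ln N+\sqrt{L\ln N}}{\delta\epsilon}\right).$$

The hidden constants in both theorems are absolute. Thus, in this range, Theorem 1 is tight in $N$, $L$, and $\delta$. A gap of $1/\epsilon$ remains.

If sleeping minorities of arbitrary size are allowed, the latencies can still be removed from the bound, at the price of a dependence on the size of the network. In this case we can bound all excursions together.

**Theorem 3.** *For all latency functions and every initial population, the set of times at which the population is unbalanced has measure at most $16m/(\delta\epsilon^2)$.*

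The linear dependence on $m$ cannot be improved. This is already indicated by the example in [7], and it follows from the first construction in the proof of Theorem 2.

In [7], the potential is used for the speed of convergence and the entropy only for convergence in the limit. For Theorem 1 we use them together. We compare the load of each edge with its load at the end of the excursion. Edges that exceed this load by a factor of $1+\gamma$ consume entropy, of which only $\ln N$ is available. The other edges have a total excess load of at most $\gamma L$, which we track by a truncated potential. Balancing $\gamma^{-1}\ln N$ against $\gamma L$ gives the square root.

## 5 Proofs

We begin with the monotonicity property. It is classical that the speed of a convex gradient flow does not increase [3]. The analogue for (1) is that $\operatorname{Var}(l)$ grows at most exponentially. This is too weak for us, since a few agents on very expensive paths may dominate the variance. We need a version in which an arbitrary part of the latency is charged only by its first moment.

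A *splitting* at population $\boldsymbol x$ consists of numbers $a_e,b_e\ge0$ with $a_e+b_e=l_e(x_e)$. With a splitting we associate
$$R:=\operatorname{Var}(a)+2\,\mathbb E[ab]\ \ge0 .$$
We will use twice that

$$\operatorname{Cov}(l,a)=\operatorname{Var}(a)+\mathbb E[ab]-\bar a\,\bar b. \tag{6}$$

**Lemma 1.** *Let $t\le t'\le t+1$. Suppose that $\boldsymbol x(t')$ is unbalanced and that $\bar l\le M:=\bar l(t')$ on $[t,t']$. Then every splitting at time $t$ satisfies*
$$R+M\bar b\ \ge\ \kappa M^2/200 .$$

*Proof.* Shift time so that $t=0$. We continue the splitting to all times $u\in[0,t']$ by
$$b_e(u)=\min\Big\{b_e(0),\ \min_{0\le v\le u}l_e(x_e(v))\Big\},\qquad a_e(u)=l_e(x_e(u))-b_e(u).$$
These functions are non-negative and Lipschitz continuous, and $b_e$ is non-increasing. All statements about derivatives below hold almost everywhere.

We claim that $\dot a_e\dot x_e\ge0$. Where $a_e>0$, the function $b_e$ is locally constant, and the claim follows from monotonicity of $l_e$. Where $a_e=0$, the function $a_e$ has a minimum, so $\dot a_e=0$. Summing over the edges and applying (2) to the numbers $\dot a_e$, we get

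$$\mathbb E[(l-\bar l)\,\dot a]\le0. \tag{7}$$

Now differentiate $R=\sum_px_p\big((a_p-\bar a)^2+2a_pb_p\big)$. Each bracket is non-negative and $\dot x_p\le x_p$, so the change of the shares contributes at most $R$. The term containing $\frac{d}{du}\bar a$ vanishes because $\mathbb E[a-\bar a]=0$. The term containing $\dot b$ is non-positive. Since $a-\bar a+b=l-\bar l+\bar b$, inequality (7) yields
$$\dot R\le R+2\,\mathbb E[(a-\bar a+b)\,\dot a]\le R+2\,\bar b\,\mathbb E[\dot a].$$
By (2) and (6),
$$\mathbb E[\dot a]=\frac{d\bar a}{du}+\frac{\operatorname{Cov}(l,a)}{\bar l}\le\frac{d\bar a}{du}+\frac R{\bar l}.$$
As $\bar b\le\bar l$, we obtain

$$\dot R\le3R+2\,\bar b\,\frac{d\bar a}{du}. \tag{8}$$

From $\dot x_p\le x_p$ and $\dot b_p\le0$ we get $\frac d{du}\bar b\le\bar b$. Hence $\beta(u)=\exp(-3u)\,\bar b(u)$ is non-increasing. Integrating by parts and using $0\le\bar a\le M$,
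$$\int_0^{t'}\beta\,\frac{d\bar a}{du}\,du\le M\beta(t')+M\big(\beta(0)-\beta(t')\big)=M\bar b(0).$$
Therefore (8) gives $R(t')\le\mathrm e^3\big(R(0)+2M\bar b(0)\big)$. Together with $\bar b(t')\le\mathrm e\,\bar b(0)$, this shows that

$$R(t')+M\bar b(t')\le50\,\big(R(0)+M\bar b(0)\big). \tag{9}$$

At time $t'$, let $B$ be the set of paths with latency at least $(1+\epsilon)M$, and let $\xi>\delta$ be their total flow. By the Cauchy–Schwarz inequality,
$$\epsilon\xi M\le\mathbb E[\mathbf 1_B(l-\bar l)]\le\mathbb E[\mathbf 1_B(a-\bar a)]+\bar b\le\sqrt{\xi R}+\bar b .$$
So $R\ge\xi\epsilon^2M^2/4$ or $\bar b\ge\epsilon\xi M/2$. In both cases the left-hand side of (9) is at least $\kappa M^2/4$. □

The next lemma removes the restriction to intervals of unit length.

**Lemma 2.** *Let $[t,t_1]$ be an excursion, and let $M$ be the maximum of $\bar l$ on it. Then at least one of the following holds.*

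1. *Every splitting at time $t$ satisfies $R+M\bar b\ge\kappa M^2/200$.*
2. *$\Phi(t)-\Phi(t_1)\ge\kappa M/200$.*

*Proof.* Let the maximum be attained at $t'$. If $t'\le t+1$, the first statement is Lemma 1. Otherwise, apply Lemma 1 at each time $u\in[t'-1,t']$ to the splitting with $b=0$. This gives $\operatorname{Var}(l)\ge\kappa M^2/200$ at time $u$. By (3), we have $-\dot\Phi\ge\kappa M/200$ on this unit interval, and $\Phi$ never increases. □

*Proof (of Proposition 1).* Apply Lemma 2 with $t=t_0$. In the first case, the splitting with $a=0$ has $R=0$, and so $\bar l(t_0)\ge\kappa M/200$. In the second case, $\bar l(t_0)\ge\Phi(t_0)\ge\kappa M/200$. Finally, $\bar l(t_1)\le M$. □

We can now prove the main result.

*Proof (of Theorem 1).* Let $[t_0,t_1]$ be an excursion. Put
$$\boldsymbol y=\boldsymbol x(t_1),\qquad H=1+\ln N,\qquad\gamma=\sqrt{H/L},\qquad t^*=t_1-\kappa^{-1}\ln(1/\kappa).$$
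Since $\ln(1/\kappa)\le2\ln N$, it suffices to bound $t^*-t_0$, and we may assume that this is positive.

*The entropy.* Let $\rho(t)$ denote the right-hand side of (4). For all $t\in[0,t_1]$, convexity of $\Phi$ gives

$$\rho(t)\ge\frac{\Phi(t)-\Phi(t_1)}{\bar l(t)}\ge0. \tag{10}$$

Consequently, the integral of $\rho$ over any subinterval of $[0,t_1]$ is at most $D(\boldsymbol y\|\boldsymbol x(0))\le\ln N$.

Write $\rho=\rho_+-\rho_-$, where $\rho_+$ collects the edges with $x_e\ge y_e$. For every other edge, $(y_e-x_e)\,l_e(x_e)\le\int_0^{y_e}l_e(u)\,du$. By (3) and (5), it follows that during the excursion
$$\rho_-(t)\le\Phi(t_1)/\bar l(t)\le\exp(-\kappa(t_1-t)).$$
By the choice of $t^*$, the integral of $\rho_-$ over $[t_0,t^*]$ is at most 1. Thus

$$\int_{t_0}^{t^*}\rho_+\,dt\le H. \tag{11}$$

*The splitting.* Let $M(t)$ be the maximum of $\bar l$ on $[t,t_1]$. This function is positive, non-increasing, and Lipschitz continuous. Let $z_e=(1+\gamma)y_e$. At time $t$, call an edge *near* if $x_e<z_e$, and *far* otherwise. We write $l_e(x_e)=a_e+h_e+f_e$ as follows.

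- On a near edge, $a_e=\min\{l_e(x_e),2M\}$, $h_e=l_e(x_e)-a_e$, and $f_e=0$.
- On a far edge, $f_e=l_e(x_e)$ and $a_e=h_e=0$.

We use the splitting given by $a$ and $b=h+f$. A far edge satisfies $x_e\le(1+1/\gamma)(x_e-y_e)$, and therefore

$$\bar f/\bar l\le(1+1/\gamma)\,\rho_+ . \tag{12}$$

A path with $h_p>0$ has $a_p\ge2M$. Hence $R\ge2\,\mathbb E[ah]\ge4M\bar h$, and so

$$M\bar b\le R/4+M\bar f. \tag{13}$$

By (6), (13), and $\bar a\le\bar l\le M$,

$$\frac{\operatorname{Cov}(l,a)}{\bar l}\ge\frac R{2\bar l}-\bar b\ge\frac R{4M}-\bar f. \tag{14}$$

*The truncated potential.* For $t\in[t_0,t_1]$ define
$$U(t)=\sum_e\int_{\min\{x_e(t),\,z_e\}}^{z_e}\min\Big\{\frac{l_e(u)}{2M(t)},\,1\Big\}\,du .$$
This function is Lipschitz continuous. The parts of the integrals below $y_e$ contribute at most $\Phi(t_1)/(2M)\le1$ in total, because $M\ge\bar l(t_1)\ge\Phi(t_1)$. The remaining parts contribute at most $\gamma\sum_ey_e\le\gamma L$. Thus

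$$0\le U\le1+\gamma L. \tag{15}$$

A decrease of $M$ can only increase $U$. The integral of a far edge is zero and cannot decrease. Hence, by (2) and (14), for almost all $t$,

$$\dot U\ge-\frac1{2M}\sum_e\dot x_ea_e\ge\frac R{8M^2}-\frac{\bar f}{2M}. \tag{16}$$

*Combining the estimates.* Apply Lemma 2 to $[t,t_1]$. In the first case, (13) gives $\frac54R\ge\kappa M^2/200-M\bar f$. Substituting this into (16),
$$\dot U\ge\frac\kappa{2000}-\frac{3\bar f}{5M}\ge\frac\kappa{2000}-\frac{\bar f}{\bar l}.$$
In the second case, (10) gives $\rho_+\ge\rho\ge\kappa/200$, while (16) gives $\dot U\ge-\bar f/\bar l$. With (12), we obtain in both cases
$$\frac\kappa{2000}\le\dot U+(2+1/\gamma)\,\rho_+ .$$
We integrate over $[t_0,t^*]$ and use (11) and (15):
$$\frac{\kappa\,(t^*-t_0)}{2000}\le1+\gamma L+(2+1/\gamma)H=1+2H+2\sqrt{LH}.$$
This is the claimed bound. □

For the lower bound, we first prescribe the latencies as functions of time and only afterwards turn them into functions of the load. It is convenient to use the time variable $s$ given by $dt=\bar l\,ds$. In this variable, (1) reads $dx_p/ds=x_p(\bar l-l_p)$.

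A *schedule* consists of a finite set of resources, a distribution $\mu$ on subsets $A$ of the resources, and, for each resource $j$, a smooth, non-negative, non-increasing function $\ell_j$ on an interval $[0,S]$. For a vector $\theta$, let $\mu_\theta$ be the distribution with
$$\mu_\theta(A)\ \propto\ \mu(A)\exp\Big(-\sum_{j\in A}\theta_j\Big).$$
The population at time $s$ is $\mu_{\theta(s)}$, where $\theta_j(s)=\int_0^s\ell_j$. It solves the above equation when resource $j$ has latency $\ell_j(s)$. Let $\mathbf 1_j$ indicate that $j\in A$. The load $u_j(s)$ of resource $j$ satisfies

$$u_j'(s)=-\sum_i\ell_i(s)\operatorname{Cov}(\mathbf 1_i,\mathbf 1_j). \tag{17}$$

We call the schedule *realisable* if, for each $j$, either $\ell_j$ is constant or $u_j'<0$ on $[0,S]$. In this case we define $l_j(u_j(s)):=\ell_j(s)$ and extend $l_j$ constantly on both sides. This is a non-decreasing, Lipschitz continuous latency function.

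**Lemma 3.** *Consider a realisable schedule in which every set in the support of $\mu$ has at most $k$ elements and probability at least $1/n$. Let $g$ be a smooth, positive, non-increasing function such that, at every time $s\in[0,S]$, the average latency is at most $g(s)$ and more than a $\delta$ fraction of the agents have latency at least $2g(s)$.*

*Then there is an instance with $L=2k+5$ and $N=n/\epsilon$ in which the population is unbalanced at all times $t\le(5\epsilon)^{-1}\int_0^Sg$.*

*Proof.* Add two new resources, both with the prescribed latency $c(s)=g(s)/(5\epsilon)$. Independently of its other resources, an agent initially uses both of them with probability $\epsilon$, and each one alone with probability $(1-\epsilon)/2\ge\epsilon$. This independence is preserved over time.

The share $w$ of agents using both new resources satisfies $w'=-cw(1-w)<0$. Each new resource has load $(1+w)/2$, so the extended schedule is realisable. Its average latency lies between $c$ and $(1+\epsilon)c+g$. More than a $\delta$ fraction of the agents have latency at least $c+2g$, and
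$$(1+\epsilon)\big((1+\epsilon)c+g\big)=c+\Big(\frac{2+\epsilon}5+1+\epsilon\Big)g\le c+2g .$$
Hence the population is unbalanced for all $s\le S$.

To obtain a network, order the resources and represent each by an edge. For every used set, join the source, the edges of the set in increasing order, and the sink by edges of latency zero. The resulting path has at most $2(k+2)+1$ edges and positive latency at all loads. By uniqueness of solutions, the replicator dynamics in this network follows the schedule. The elapsed time is $\int_0^S\bar l\,ds\ge\int_0^Sc\,ds$. □

*Proof (of Theorem 2).* Let $q=8\delta$ and $n=\lfloor\epsilon N\rfloor$. Then $n\ge(L/\delta)^{40}$ and $n\ge\sqrt N$. We give one schedule for each of the two terms.

Both schedules have resources $1,\dots,J$ and $S=2^J$, with different choices of $J$. For $s\in[0,S]$, let $j(s)$ be the smallest $j\ge1$ with $s\le2^j$. We will use that

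$$\sum_{i\ge1}4^i\exp(-2^{i-1})<5. \tag{18}$$

*First schedule.* Let $\ell_j=2^{-j}$ be constant, so that the schedule is realisable. Let $\mu(\{j\})=q(1-q)^{j-1}$ and $\mu(\emptyset)=(1-q)^J$.

Fix $s$, let $j=j(s)$, and divide all unnormalised weights at time $s$ by $(1-q)^{j-1}$. The sets $\{j\},\dots,\{J\},\emptyset$ then have total weight between $1/\mathrm e$ and 1. Each of these singletons has weight at most $q$, and $\{j\}$ has weight at least $q/\mathrm e$. For $1\le i<j$, the set $\{j-i\}$ has weight at most $q\,2^i\exp(-2^{i-1})$.

By (18), the total weight lies in $[1/\mathrm e,2]$. Hence $\{j\}$ has a share of at least $q/(2\mathrm e)>\delta$. Again by (18), the average latency is at most $\mathrm e\,(5+2)\,q\,2^{-j}\le2^{-j}/8$. The function $g(s)=1/(4(1+s))$ lies between $2^{-j}/8$ and $2^{-j}/2$. It therefore meets the requirements of Lemma 3, and $\int_0^Sg\ge J/6$.

For every $J$, this yields a network with $\mathcal O(J)$ edges and convergence time $\Omega(J/\epsilon)$, as claimed after Theorem 3. Now take $J=\lfloor\ln n/(4q)\rfloor$. Then all positive probabilities are at least $q\exp(-2qJ)\ge q/\sqrt n\ge1/n$. Lemma 3 with $k=1$ gives the lower bound $\Omega(\ln N/(\delta\epsilon))$.

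*Second schedule.* Let $k=\lfloor(L-5)/2\rfloor$. We may assume $k\ge10\ln n$, since otherwise $\sqrt{L\ln N}=\mathcal O(\ln N)$. Put
$$J=\Big\lfloor\frac k{5q}\Big\rfloor,\qquad\gamma=\sqrt{\frac{\ln n}{2qJ}}\le1,\qquad\ell_j(s)=\gamma\,2^{-j}\exp(-2^{-j}s).$$
Then $\theta(s)\in[0,\gamma]^J$. We will choose $\mu$ so that the resources are almost independent but have strictly positive covariances. By (17), all loads then decrease.

Let $\tilde q=(1+1/J)q$, and consider first the distribution $\pi(A)\propto q^{|A|}+\tilde q^{|A|}$ on all subsets. Write
$$Z_q(\theta)=\prod_j\big(1+q\exp(-\theta_j)\big).$$
The distribution $\pi_\theta$ is a mixture of two product distributions. In these, resource $j$ has odds $q\exp(-\theta_j)$ and $\tilde q\exp(-\theta_j)$, respectively. The ratio of the mixture weights is $Z_{\tilde q}(\theta)/Z_q(\theta)\in[1,\mathrm e]$, so the product of the weights is at least $1/6$.

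For $\theta\in[0,\gamma]^J$, the two marginals of each resource lie in $[q/3,3q/2]$, and the second exceeds the first by at least $q/(3J)$. For $i\ne j$, the covariance in the mixture is the product of the two weights and the two differences of marginals. Thus, under $\pi_\theta$,

$$\frac q3\le\mathbb E[\mathbf 1_j]\le\frac{3q}2\qquad\text{and}\qquad\operatorname{Cov}(\mathbf 1_i,\mathbf 1_j)\ge\frac{q^2}{54J^2}. \tag{19}$$

For $i=j$, the second bound follows from the first.

The support of $\pi$ is too large. We therefore let $\mu$ be the empirical distribution of $n$ independent samples from $\pi$, and apply the usual second moment argument of importance sampling. Let $W_\theta=\pi_\theta/\pi$ and $Z=Z_q+Z_{\tilde q}$. Since $2Z_q\le Z\le4Z_q$,
$$\mathbb E_\pi[W_\theta^2]=\frac{Z(2\theta)Z(0)}{Z(\theta)^2}\le4\prod_j\left(1+\frac{q\,(1-\exp(-\theta_j))^2}{(1+q\exp(-\theta_j))^2}\right)\le4\exp(qJ\gamma^2)=4\sqrt n .$$

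Let $\eta=q^2/(1000J^2)$. The curve $\theta(s)$ has length at most $J$ in the 1-norm. Choose at most $2J/\eta$ points on it such that every point of the curve is within distance $\eta$ of a chosen one. Let $\varphi$ range over the constant 1 and the products $\mathbf 1_i\mathbf 1_j$ with $i\le j$. These are at most $J^2$ functions. By Chebyshev's inequality and a union bound,

$$\big|\mathbb E_\mu[W_\theta\varphi]-\mathbb E_{\pi_\theta}[\varphi]\big|\le\eta \tag{20}$$

holds for all chosen $\theta$ and all $\varphi$, except with probability at most
$$\frac{8J^3}{\eta^3\sqrt n}=\frac{8\cdot10^9\,J^9}{q^6\sqrt n}\le8\cdot10^9\,(L/\delta)^{-5}<\frac12 .$$
Moreover, $\mathbb E_\pi[\exp|A|]\le\exp((\mathrm e-1)\tilde qJ)\le\exp(2k/5)$. By Markov's inequality, the probability that some sample has more than $k$ elements is at most $n\exp(-3k/5)\le n^{-5}$. We fix a sample for which neither failure occurs.

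We have $\mathbb E_{\mu_\theta}[\varphi]=\mathbb E_\mu[W_\theta\varphi]/\mathbb E_\mu[W_\theta]$. By (20), this differs from $\mathbb E_{\pi_\theta}[\varphi]$ by at most $3\eta$ at the chosen points. The partial derivatives of both expectations with respect to $\theta_j$ are, up to sign, covariances of $[0,1]$-valued variables, so they are at most $1/4$ in absolute value. Hence the difference is at most $4\eta$ along the whole curve, and the covariances differ by at most $12\eta$. By (19), under $\mu_{\theta(s)}$ all loads lie in $[q/4,2q]$ and all covariances are positive. By (17), the schedule is realisable.

Finally, let $\Lambda=\sum_i\ell_i$ and $j=j(s)$. Then $\ell_j(s)\ge\gamma2^{-j}/\mathrm e$, and (18) gives $\Lambda(s)\le(5+2)\,\gamma2^{-j}$. So $\ell_j\ge\Lambda/20$. Resource $j$ is used by a fraction of at least $q/4>\delta$ of the agents, and the average latency is at most $2q\Lambda$. Thus $g=\Lambda/40$ meets the requirements of Lemma 3. Furthermore,
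$$\int_0^Sg=\frac1{40}\sum_j\theta_j(S)\ge\frac{\gamma J}{80}=\Omega\!\left(\frac{\sqrt{L\ln N}}\delta\right).$$
Lemma 3 gives the lower bound $\Omega(\sqrt{L\ln N}/(\delta\epsilon))$. The slower of the two instances proves the theorem. □

It remains to treat arbitrary initial populations. The argument is in the spirit of the length estimates for gradient curves due to Łojasiewicz and Kurdyka [8]. Here the estimate is uniform in the latencies because $\Phi$ is a sum of convex functions of one variable each.

*Proof (of Theorem 3).* Let $w_e(u)=\sqrt u\,l_e(u)$, which is non-decreasing, and let $v(t)=\max_ew_e(x_e(t))>0$. Since latencies are non-negative,
$$\mathbb E[l^2]\ge\sum_ex_e\,l_e(x_e)^2\ge v^2 .$$
An unbalanced population has $\operatorname{Var}(l)\ge\kappa\bar l^2$, and hence $\operatorname{Var}(l)\ge\frac\kappa2\,\mathbb E[l^2]$. As $\bar l\le\sqrt{\mathbb E[l^2]}$, equation (3) gives $-\dot\Phi\ge\kappa v/2$.

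For $i\in\mathbb Z$, let $T_i$ be the set of times at which the population is unbalanced and $2^{i-1}<v\le2^i$. At these times,
$$\Phi\le G_i:=\sum_e\int_0^1l_e(u)\,\mathbf 1[w_e(u)\le2^i]\,du\qquad\text{and}\qquad-\dot\Phi\ge\kappa\,2^{i-2}.$$
The potential is non-negative and never increases, so $T_i$ has measure at most $4\kappa^{-1}2^{-i}G_i$. For $w>0$, the sum of $2^{-i}$ over all $i$ with $2^i\ge w$ is at most $2/w$. Points with $l_e(u)=0$ do not contribute to any $G_i$. The total measure is therefore at most
$$\frac4\kappa\sum_e\int_0^1\frac2{\sqrt u}\,du=\frac{16m}\kappa .$$
□

## 6 Conclusions and Open Problems

For singlecommodity flow, the relative replicator dynamics reaches an approximate equilibrium within a time that can be bounded without any knowledge of the latency functions. With arbitrary sleeping minorities, the worst case is linear in the number of edges. If all initial shares are at least $1/N$, it is of order $\ln N+\sqrt{L\ln N}$. These results concern the fluid model with current information. Protocols working in rounds must also avoid overshooting, and for this reason they depend on the steepness of the latencies [1, 6].

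We leave the following questions open:

- Theorems 1 and 2 differ by a factor of $1/\epsilon$. Which exponent is correct?
- Theorem 1 bounds each excursion separately. Is the total length of all excursions also polynomial in $L$ and $\ln N$?
- The population in Theorem 2 uses only some of the paths of its network. If the agents start uniformly on all paths of an acyclic network, is the time polylogarithmic in the number of paths, regardless of $L$?
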